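# A Short Proof that Certified Subdivision Finds the Fermat Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a finite, non-collinear set of positively weighted points in $\mathbb R^d$. Its *Fermat point* $x^*$ minimizes the weighted sum of distances to $A$. Junginger, Mantas, Papadopoulou, Suderland and Yap gave two subdivision algorithms that compute a point within distance $\varepsilon$ of $x^*$; the second is accelerated by an interval Newton test. We give a short, elementary proof that both terminate and are correct. It uses neither Brouwer's fixed point theorem nor the convergence of Newton's method. It holds in every dimension, for boxes of any shape, and also when $x^*\in A$.

We also prove the companion result for their certified Weiszfeld method, assuming $x^*\notin A$ and convergent Newton operators. For $d\ge5$, that method needs a smaller bound on its box width than the one originally stated.

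**Keywords and phrases** Fermat point, subdivision, interval Newton test, convexity, termination

## 1 Introduction

Where should a depot be built so that the total cost of serving a given set of customers is least? The customers form a finite set $A\subset\mathbb R^d$ of *foci*, with weights $w(a)>0$, and a depot at $x$ costs
$$\varphi(x)=\sum_{a\in A}w(a)\,\|x-a\|.$$
We assume throughout that $A$ is not collinear. Then $\varphi$ is strictly convex and has a unique minimizer $x^*$, the *Fermat point*, which lies in the convex hull of $A$ [5]. An *$\varepsilon$-approximate Fermat point* is a point within distance $\varepsilon$ of $x^*$.

Junginger et al. [2] compute such a point by subdividing boxes. Their Algorithm 1 discards boxes with a gradient test. Their Algorithm 2 also restarts the subdivision whenever a Newton test locates $x^*$. Their main theorem [2, Theorem 8] says that both algorithms stop with an $\varepsilon$-approximate Fermat point. This note gives a simpler proof of it.

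**Related Work.** The proof in the long version of [2], whose numbering we use, has three ingredients besides the gradient test:

1. the soundness of the Newton test, which is derived from Brouwer's theorem;
2. the quadratic convergence of the interval Newton method, which yields a "Newton zone" around $x^*$;
3. a geometric lemma, with constants computed for squares in the plane, which shows that the test succeeds inside that zone.

The Newton operators are due to Moore [7], Nickel [8] and Krawczyk [4]. The classical iteration for $x^*$ is Weiszfeld's [11]; see Kuhn [5] for its convergence and Beck and Sabach [1] for a survey. For unit weights, Minsker and Strawn [6] bound $\|x-x^*\|$ explicitly in terms of the gradient. This gives a different stopping rule, but does not address the algorithms of [2].

Several ideas below are borrowed. Lemma 2 is essentially [2, Lemma 5], and we reprove it. The double split that makes boxes shrink at a restart is part of the design in [2]. As we recall it, the proceedings version of [2] also briefly attributes termination to the convergence of the gradient test, which is the route we carry out. Arguments by nested compact sets are standard in interval branch and bound [10]. The averaging in Lemma 4 comes from the proof of the Markov–Kakutani theorem [3].

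**Our Contributions.**

- We replace ingredient 1 by convexity. To show that the Newton test is sound, it is enough to minimize $\varphi$ over the box (Lemma 4).
- We remove ingredients 2 and 3. Every restart halves a box that contains the whole queue, so it is irrelevant whether the Newton test ever succeeds (Theorem 5).
- We prove the corresponding statement for the certified Weiszfeld method [2, Theorem 9], for $x^*\notin A$ and convergent Newton operators, and correct its box width for $d\ge5$ (Theorem 6).

Section 3 contains the entire proof of the main theorem. The appendices concern only the Weiszfeld method.

## 2 Preliminaries

Set $w(x)=0$ for $x\notin A$, and let $w(B)$ be the total weight of the foci in a set $B$. Write
$$u_a(x)=\frac{x-a}{\|x-a\|},\qquad g(x)=\sum_{a\in A\setminus\{x\}}w(a)\,u_a(x).$$
The derivative of $\varphi$ at $x$ in direction $v$ is $\langle g(x),v\rangle+w(x)\|v\|$. By convexity, $x=x^*$ exactly when this is nonnegative for all $v$. Hence
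$$x=x^*\iff\|g(x)\|\le w(x).\tag{1}$$
Outside $A$ we have $g=\nabla\varphi$ and
$$\nabla^2\varphi(x)=\sum_{a\in A}\frac{w(a)}{\|x-a\|}\bigl(I-u_a(x)u_a(x)^T\bigr).$$
This matrix is positive definite. Indeed, each term is positive semidefinite with kernel $\mathbb R\,u_a(x)$, and these lines do not all coincide, since $A$ is not collinear.

**Boxes.** A *box* $B$ is a product of $d$ compact intervals, possibly of length zero. It has a center $m_B$ and a radius $r_B$, the distance from the center to a corner. The box $cB$ is $B$ scaled by $c$ about its center. The operation $\mathrm{SPLIT}_1$ bisects all sides and so halves the radius. The operation $\mathrm{SPLIT}_2$ does this twice.

**Interval arithmetic.** As in the analysis of [2], we disregard rounding. Interval evaluation of an expression over $B$ encloses all its values on $B$. If $B$ shrinks to a point where no denominator vanishes, the enclosure shrinks to the value at that point.

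## 3 Approximate Fermat points

### 3.1 Subdividing with the gradient test

▶ **Definition 1.** Let $G(B)$ be the interval enclosure over $B$ of $\sum_{a\in A\setminus B}w(a)u_a(x)$. The *gradient test* succeeds on $B$ if $\operatorname{dist}(0,G(B))>w(B)$.

For a box without foci, this says that the enclosure of $\nabla\varphi$ misses $0$. The term $w(B)$ handles foci inside the box, as in [2, Appendix E].

▶ **Lemma 2.** *The gradient test fails on every box containing $x^*$. For each $p\ne x^*$, it succeeds on all sufficiently small boxes containing $p$.*

**Proof.** Let $x^*\in B$. Removing from $g(x^*)$ the terms of the foci in $B\setminus\{x^*\}$ gives a vector in $G(B)$. By (1), its norm is at most $w(x^*)+w(B\setminus\{x^*\})=w(B)$.

Now let $p\neq x^*$. A small box $B\ni p$ contains no focus except possibly $p$, so $w(B)=w(p)$. As $B$ shrinks, $\operatorname{dist}(0,G(B))$ tends to $\|g(p)\|$, which exceeds $w(p)$ by (1). ◀

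In the algorithms of [2], $Q$ is a first-in-first-out queue, and $B_0$ is a box containing $x^*$, for instance the bounding box of $A$.

**Algorithm 1** (subdivision)

```
1  Q ← (B₀)
2  while the bounding box of Q has radius > ε do
3      B ← Q.POP()
4      if the gradient test fails on B then
5          Q.PUSH(SPLIT₁(B))
6  return the center of the bounding box of Q
```

In [2] the underlying quadtree is also kept smooth. This never affects $Q$: the depths of queued boxes differ by at most one, so smoothing splits only discarded boxes.

### 3.2 Adding the Newton test

▶ **Definition 3.** Let $m=m_B$, and let $\mathbf H$ be an interval matrix containing $\nabla^2\varphi(x)$ for all $x\in B$. The *Newton box* $N(B)$ is either of
$$\begin{aligned}&m-\mathbf H^{-1}g(m)&&\text{(Moore–Nickel)},\\ &m-Kg(m)+(I-K\mathbf H)(B-m)&&\text{(Krawczyk)}.\end{aligned}$$
Here $\mathbf H^{-1}$ is an interval matrix containing the inverses of all members of $\mathbf H$, and $K$ is any nonsingular matrix. If $B$ contains a focus, or the formula cannot be evaluated, then $N(B)=\mathbb R^d$.

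▶ **Lemma 4.** *If $N(B)\subseteq B$, then $x^*\in N(B)$.*

**Proof.** The box $B$ contains no focus. Let $y$ minimize $\varphi$ over $B$, and put
$$H=\int_0^1\nabla^2\varphi\bigl(m+t(y-m)\bigr)\,dt,\qquad z=m-H^{-1}g(m).$$
The matrix $H$ is positive definite and belongs to $\mathbf H$. Moreover,
$$g(y)=g(m)+H(y-m)=H(y-z).\tag{2}$$

We claim that $z\in N(B)$. For the Moore–Nickel operator this holds by definition. For the Krawczyk operator, the map
$$h(x)=m-Kg(m)+(I-KH)(x-m)=x-KH(x-z)$$
sends $B$ into $N(B)\subseteq B$. So the iterates $x_j=h^j(m)$, $j\ge1$, and their averages $\bar x_k=(x_1+\dots+x_k)/k$ lie in $N(B)$. Telescoping gives $KH(\bar x_k-z)=(x_1-x_{k+1})/k\to0$. Thus $\bar x_k\to z$, which proves the claim.

In particular $z\in B$, so the minimality of $y$ and (2) give
$$0\le\langle g(y),z-y\rangle=-\langle H(y-z),\,y-z\rangle .$$
Hence $y=z$ and $g(y)=0$. Therefore $x^*=z\in N(B)$. ◀

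**Algorithm 2** (enhanced subdivision). This is Algorithm 1 with line 5 replaced by:

```
5.1  if N(2B) ⊆ 2B then  Q ← SPLIT₂(N(2B))     // restart
5.2  else                Q.PUSH(SPLIT₁(B))
```

▶ **Theorem 5** (cf. [2, Theorem 8]). *For every non-collinear weighted set $A\subset\mathbb R^d$ and every $\varepsilon>0$, Algorithms 1 and 2 stop and output a point within distance $\varepsilon$ of $x^*$. Either Newton operator may be used.*

**Proof.** Let $S$ be the union of the boxes in $Q$ between iterations. By Lemmas 2 and 4, $S$ always contains $x^*$, so any output is within $\varepsilon$ of $x^*$. Suppose that the loop runs forever.

*There are only finitely many restarts.* After a restart with $R=N(2B)$, and until the next one, every queued box lies in $R$ and has radius at most $r_R/4$. The next restart box lies in the double of a queued box, so its radius is at most $r_R/2$. A restart with $r_R\le\varepsilon$ would end the loop.

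*After the last restart, $S$ shrinks to $x^*$.* From then on (or from the start, if there is no restart), the successive values of $S$ are compact sets $S_0\supseteq S_1\supseteq\cdots$. Each pass through the queue at least halves the largest radius. Given $p\ne x^*$, Lemma 2 shows that some pass discards every box containing $p$. Hence $\bigcap_tS_t=\{x^*\}$.

Let $U$ be the interior of the cube with center $x^*$ and radius $\varepsilon$. The nested compact sets $S_t\setminus U$ have empty intersection, so one of them is empty. At that moment the bounding box of $Q$ has radius at most $\varepsilon$, and the loop ends. This is a contradiction. ◀

### 3.3 The certified Weiszfeld method

Weiszfeld's map, in the form used in [2], is
$$T(x)=\sum_{a\in A\setminus\{x\}}\frac{w(a)\,a}{\|x-a\|}\Bigg/\sum_{a\in A\setminus\{x\}}\frac{w(a)}{\|x-a\|}.$$
The third algorithm of [2] applies the Newton test to cubes around the iterates of $T$. We write $L$ for its upper bound on their side length; in [2], $L=\varepsilon$.

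**Algorithm 3** (certified Weiszfeld)

```
1  p ← weighted center of mass of A;  l ← L
2  loop
3      B ← cube with center p and side length l
4      if N(B) ⊆ B then return p
5      if N(B/10) ∩ B/10 = ∅ then l ← min{10·l, L} else l ← l/10
6      p ← T(p)
```

This algorithm can stop only through the Newton test, so the operator must be accurate. For $x^*\notin A$, put $H_*=\nabla^2\varphi(x^*)$. We call the operator *convergent* if $\mathbf H\to H_*$ and $\mathbf H^{-1}$ (respectively $K$) tends to $H_*^{-1}$ whenever $m_B\to x^*$ and $r_B\to0$. Plain interval evaluation, with Cramer's rule for $\mathbf H^{-1}$ and with $K=\nabla^2\varphi(m_B)^{-1}$, has this property.

▶ **Theorem 6** (cf. [2, Theorem 9]). *Let $A$ be non-collinear, let $x^*\notin A$, and let the Newton operator be convergent. Then Algorithm 3 stops and outputs a point within distance $\sqrt d\,L/2$ of $x^*$. (See Appendix B.)*

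The assumption $x^*\notin A$ is also made in [2]. The output is an $\varepsilon$-approximate Fermat point if $L=\varepsilon$ and $d\le4$, or if $L=2\varepsilon/\sqrt d$ in any dimension. For $d\ge5$ the choice $L=\varepsilon$ can fail; see Remark 8.

**Concluding remarks.** In Algorithm 2, termination comes from the gradient test and the double split. The Newton operator only has to be sound, and convexity ensures that it is. The theorems reproved here assert no running time. We make no claim about the quadratic convergence discussed in [2], nor about its algorithm for $n$-ellipses.

## References

1. A. Beck and S. Sabach. Weiszfeld's method: Old and new results. *J. Optim. Theory Appl.*, 164(1):1–40, 2015.
2. K. Junginger, I. Mantas, E. Papadopoulou, M. Suderland, and C. Yap. Certified approximation algorithms for the Fermat point and n-ellipses. In *Proc. ESA 2021*, LIPIcs 204, 54:1–54:19. Long version: `cs.nyu.edu/~exact/doc/fermat-esa21-long.pdf`.
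3. S. Kakutani. Two fixed-point theorems concerning bicompact convex sets. *Proc. Imp. Acad. Tokyo*, 14:242–245, 1938.
4. R. Krawczyk. Newton-Algorithmen zur Bestimmung von Nullstellen mit Fehlerschranken. *Computing*, 4(3):187–201, 1969.
5. H. W. Kuhn. A note on Fermat's problem. *Math. Programming*, 4(1):98–107, 1973.
6. S. Minsker and N. Strawn. The geometric median and applications to robust mean estimation. arXiv:2307.03111, 2023.
7. R. E. Moore. *Interval Analysis*. Prentice-Hall, 1966.
8. K. Nickel. On the Newton method in interval analysis. Technical report, Mathematics Research Center, University of Wisconsin–Madison, 1971.
9. L. M. Ostresh Jr. Convergence and descent in the Fermat location problem. *Transportation Science*, 12(2):153–164, 1978.
10. H. Ratschek and J. Rokne. *New Computer Methods for Global Optimization*. Ellis Horwood, 1988.
11. E. Weiszfeld. Sur le point pour lequel la somme des distances de n points donnés est minimum. *Tohoku Math. J.*, 43:355–386, 1937.

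## A Convergence of Weiszfeld's sequence

We use two classical facts [5], valid for every non-collinear weighted set. They are needed only for Theorem 6.

- **(K1)** For $x\notin A$, we have $\varphi(T(x))<\varphi(x)$ if $x\neq x^*$, and $T(x)=x$ if $x=x^*$.
- **(K2)** If no term of a sequence $p_{i+1}=T(p_i)$ is a focus, then $p_i\to x^*$.

The usual remedy for iterates that land on a focus is a special descent step [1, 9]. The map $T$ instead omits one term, so we treat this case directly.

▶ **Lemma 7.** *If $x^*\notin A$, then every sequence $p_{i+1}=T(p_i)$ converges to $x^*$.*

**Proof.** Let $F$ be the set of foci that occur infinitely often in the sequence. By (K2), it suffices to show that $F$ is empty. Suppose that it is not.

Each $T(x)$ is a convex combination, with positive coefficients, of at least two foci. It is therefore not a vertex of the convex hull of $A$. So $A'=A\setminus F$ contains all these vertices and is non-collinear. Let $\psi$ and $T'$ be the distance function and the Weiszfeld map of $A'$, and let $b$ maximize $\psi$ over $F$.

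The point $b$ is not the Fermat point of $A'$. Otherwise uniqueness would force $F=\{b\}$. Then $b$ would minimize $\varphi=\psi+w(b)\|\cdot-b\|$, contrary to $x^*\notin A$.

Let $x\notin A'$ satisfy $\psi(x)\le\psi(b)$. By (K1) for $A'$ and the previous paragraph, $\psi(T'(x))<\psi(b)$. The point $T(x)$ is a convex combination of $T'(x)$ and points of $F$, in which $T'(x)$ has a positive coefficient. By convexity, $\psi(T(x))<\psi(b)$.

From some index on, the sequence avoids $A'$. After a later visit to $b$, induction gives $\psi(p_i)<\psi(b)$ for all further terms. So $b$ never occurs again, a contradiction. ◀

## B Termination of Algorithm 3

**Proof of Theorem 6.** If the algorithm returns $p$, then $x^*\in B$ by Lemma 4. Hence $\|p-x^*\|\le\sqrt d\,L/2$.

For termination we need two standard properties of $N$. First,
$$x^*\in B\implies x^*\in N(B).\tag{3}$$
This is trivial if $N(B)=\mathbb R^d$. Otherwise, in the notation of the proof of Lemma 4, we have $y=x^*$, and (2) gives $x^*=z=h(z)$. So $x^*$ lies in either Newton box.

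Second, let $B$ be a cube with center $p$ and side length $l$, and let $e=\|p-x^*\|_\infty$. As $e+l\to0$, we have $g(p)=H_*(p-x^*)+o(e)$. Since the operator is convergent, each $q\in N(B)$ has the form $p-(H_*^{-1}+o(1))\,g(p)+o(l)$. Thus
$$\max_{q\in N(B)}\|q-x^*\|_\infty=o(e+l).\tag{4}$$

Fix $\lambda=10^{-k}L$, with $k\ge0$ an integer so large that the left side of (4) is at most $(e+l)/5$ whenever $e,l\le\lambda$. Suppose that the algorithm runs forever. By Lemma 7, from some iteration on we have $e\le\lambda/4$. The ratio $l/\lambda$ is always a power of $10$. Measuring distances in the maximum norm, we distinguish three cases.

- *$l\le\lambda$ and $e\le l/4$.* Every point of $N(B)$ is within $e+(e+l)/5\le l/2$ of $p$. Then $N(B)\subseteq B$ and the algorithm stops. This case includes $l=\lambda$.
- *$l<\lambda$ and $e>l/4$.* Every point of $N(B/10)$ has distance at least $e-(e+l/10)/5>l/20$ from $p$. So $N(B/10)$ misses $B/10$, and $l$ is multiplied by $10$.
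- *$l>\lambda$.* Then $l/20\ge\lambda/2>e$, so $x^*\in B/10$. By (3), $N(B/10)$ meets $B/10$, and $l$ is divided by $10$.

Hence $l$ moves toward $\lambda$ in every iteration. It reaches $\lambda$, and then the algorithm stops, a contradiction. ◀

▶ **Remark 8.** For $d\ge5$, the choice $L=\varepsilon$ is not sufficient. Let $v=(1,\dots,1)$ and $0<s\le1$. Take as foci, with unit weights, the $2d$ signed unit coordinate vectors together with $-v$ and $(1+s)v$. Then $g(0)=0$, so $x^*=0$. The center of mass is $tv$, where $t=s/(2d+2)$.

With $L=\varepsilon=2.1\,t$, the first cube is $B=[-0.05\,t,\;2.05\,t]^d$. The foci depend continuously on $s\in[0,1]$ and stay away from $0$, so under plain interval evaluation (4) holds uniformly in $s$. Hence $N(B)$ lies within $o(t)$ of $0$, and $N(B)\subseteq B$ for small $s$. The algorithm then returns $tv$, whose distance from $x^*$ is $\sqrt d\,t\ge\sqrt5\,t>\varepsilon$.
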